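\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Opt}{\mathsf{Opt}_\mu}
\newcommand{\Ovfit}{\mathsf{Ovfit}_\mu}
\newcommand{\Gst}{G_\star}
\newcommand{\Ghat}{\widehat G}
\newcommand{\Gpf}{\widehat G_{\mathrm{PF}}}
\newcommand{\Ub}{\overline U}
\newcommand{\ub}{\overline u}
\newcommand{\Lb}{\overline L}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\fro}{\mathrm F}
\newcommand{\iu}{\mathrm i}
\DeclareMathOperator{\lil}{lil}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{The Minimax Oracle Inequality for Semi-Parametric Prefiltering}
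\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal oracle inequality for regression on lagged white inputs under semi-parametric noise, the model that Simchowitz, Boczar and Recht used to learn partially observed linear systems. Suppose there are $N$ samples, $T$ lags, $p$ inputs and $m$ outputs. Suppose also that the best linear filter of the auxiliary features leaves an error of size $\sigma$ per sample, and that the features have regularized log-determinant at most $\Gamma$. At confidence $1-\delta$, the minimax error in operator norm is, up to universal constants,
\[
\sigma\sqrt{\frac{T_\Gamma\,(p+m+\log(1/\delta))}{N}},\qquad T_\Gamma:=\sum_{j=1}^T e^{j\Gamma/N},
\]
under a sample size condition that is necessary up to logarithms. The rate is attained by fitting the prefilter recursively and using the inputs as instruments. Compared with the bound for prefiltered least squares, the number of features, the overfitting term and the logarithmic factors all disappear, and the range of informative bounds is extended. We also show that prefiltered least squares can be inconsistent where the new estimator converges at rate $N^{-1/2}$.
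\end{abstract}

\section{Introduction}

When a dynamical system has long memory, most of the variation in its output comes from the distant past and says little about the effect of recent inputs. A common remedy is to predict this variation from earlier observations and subtract it before regressing on the inputs. Simchowitz, Boczar and Recht~\cite{SBR} analyzed this idea in a model that allows biased and adaptively chosen errors. Their main theorem is an oracle inequality for \emph{prefiltered least squares} (PF-LS), from which they obtained finite-sample guarantees for partially observed, marginally stable systems.

That inequality charges for the filter. Its leading term grows like the square root of the number of features, and a further term, proportional to the unknown parameter, is present even without noise. A richer filter can therefore worsen the guarantee although it predicts better. The horizon $T$ also multiplies the output dimension and the confidence term. It was conjectured in \cite[Appendix E]{SBR} that this last dependence occurs in the worst case.

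This paper settles which of these costs are necessary. First, we give an estimator that learns the filter at the price of a constant factor, as long as the log-determinant of the features is $O(N/T)$. Second, we find the price beyond that threshold, where the earlier inequality is uninformative. Third, we prove a lower bound that matches in all parameters simultaneously and confirms the conjecture for every estimator.

\subsection{Problem Statement}\label{sec:problem}

We use the model of~\cite{SBR}, numbering the $N$ samples that enter the regression from $1$. Let $(\cF_t)$ be a filtration. The inputs $u_t\in\R^p$, $2-T\le t\le N$, are adapted, with $u_t\mid\cF_{t-1}\sim\cN(0,I_p)$. Put $\ub_t:=[u_t^\top|\cdots|u_{t-T+1}^\top]^\top$. The learner sees the inputs, the outputs $y_t\in\R^m$ and auxiliary features $k_t\in\R^{\Lb}$, where for $t\in[N]$
\begin{equation}\label{eq:model}
y_t=\Gst\ub_t+\bd_t,\qquad \bd_t\text{ and }k_t\text{ are }\cF_{t-T}\text{-measurable}.
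\end{equation}
Nothing else is assumed about the errors or the features. The goal is to estimate $\Gst\in\R^{m\times Tp}$ in the operator norm $\|\cdot\|$.

The motivating example is the linear time-invariant (LTI) system
\begin{equation}\label{eq:lti}
x_{t+1}=Ax_t+Bu_t+B_ww_t,\qquad y_t=Cx_t+Du_t+D_zz_t,
\end{equation}
with hidden state $x_t\in\R^n$ and $\cF_{t-T}$-measurable noises $w_t,z_t$. This covers stochastic noise independent of the inputs, and adversaries that see the inputs with delay $T$. Here \eqref{eq:model} holds with $\Gst=[D\,|\,CB\,|\cdots|\,CA^{T-2}B]$.

Let $Y,\Ub,\Delta,K$ be the matrices with rows $y_t^\top,\ub_t^\top,\bd_t^\top,k_t^\top$. For a regularizer $\mu>0$, define
\[
\Opt:=\min_{\phi\in\R^{m\times\Lb}}\|\Delta-K\phi^\top\|+\mu\|\phi\|,\qquad
\gamma_\mu:=\log\det(I+\mu^{-2}KK^\top).
\]
The first quantity is the error of the best filter in hindsight. The second measures the complexity of the features, and $\gamma_\mu\le\Lb\log(1+\|K\|^2/\mu^2)$. We write $\lesssim$ for inequality up to a universal constant, $\log_+x:=\max\{1,\log x\}$ and $\lil x:=\log_+\log_+x$.

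PF-LS fits $\phi$ by ridge regression of $Y$ on $K$, then regresses the residuals on $\Ub$. Theorem 3.3 of~\cite{SBR} states that if $N\gtrsim Tp\log^2(2Tp)\log^2(2Np)$, then with probability $1-\delta-N^{-\omega(1)}$,
\begin{equation}\label{eq:sbr}
\|\Gpf-\Gst\|\lesssim\frac{\mathsf O+\mu}{N}\sqrt{T\Big(\widetilde p+m+\log\tfrac1\delta+\lil\tfrac{\mathsf O}{\mu}+\Lb\log_+\big(\mathsf O+\tfrac{\sqrt N\|K\|}{\mu^2}\big)\Big)}.
\end{equation}
Here $\widetilde p$ is $p$ times logarithmic factors, $\mathsf O:=\Opt+\Ovfit$, and
\[
\Ovfit:=\|\Gst\|\min\Big\{\sqrt N,\sqrt{T(\widetilde p+\log(1/\delta)+\gamma_\mu/2)}\Big\}.
\]

\subsection{Recursively Prefiltered Instrumental Variables (RP-IV)}

We filter each sample with a ridge regression fitted to earlier samples only, and shrink the result when the current feature has high leverage. Let $\Lambda_t:=\mu^2I+\sum_{s<t}k_sk_s^\top$, and define $W\in\R^{N\times N}$ by
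\begin{equation}\label{eq:W}
(W\zeta)_t:=\frac{\zeta_t-k_t^\top\Lambda_t^{-1}\sum_{s<t}k_s\zeta_s}{\sqrt{1+k_t^\top\Lambda_t^{-1}k_t}},\qquad\zeta\in\R^N.
\end{equation}
These are the recursive residuals of Brown, Durbin and Evans~\cite{BDE}, with a ridge penalty. We apply $W$ to both outputs and inputs, and take the \emph{unfiltered} inputs as instruments:
\begin{equation}\label{eq:est}
\Ghat^\top:=H^{-1}\,\Ub^\top WY,\qquad H:=\Ub^\top W\Ub,
\end{equation}
with $\Ghat:=0$ if $H$ is singular. This takes one pass of recursive least squares and one linear solve. The only tuning parameter is $\mu$.

\begin{thm}[Minimax Oracle Inequality, Informal]\label{thm:informal}
Suppose that $\Opt\le\sigma\sqrt N$ and $\gamma_\mu\le\Gamma$, and let $T_\Gamma:=\sum_{j=1}^Te^{j\Gamma/N}$. Once $N$ exceeds $T_\Gamma(p+m+\log\frac1\delta)$ by a polylogarithmic factor, with probability $1-\delta$,
\[
\|\Ghat-\Gst\|\lesssim\sigma\sqrt{\frac{T_\Gamma\,(p+m+\log(1/\delta))}{N}}.
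\]
Under these assumptions no estimator improves the bound by more than a universal constant.
\end{thm}

The precise statements are Theorems~\ref{thm:main} and~\ref{thm:lower}. If $\Gamma\le N/T$, then $T_\Gamma\le eT$, and the rate is the one available to a learner who is told the best filter. For larger $\Gamma$ the error grows roughly like $e^{T\Gamma/(2N)}$, and the constant in this exponent is sharp.

\subsection{Organization}
Section~\ref{sec:lti} gives consequences for LTI systems. Section~\ref{sec:oracle} develops the oracle inequality and compares it with \eqref{eq:sbr}. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:related} discusses related work. Proofs that are only sketched in the body are given in full in the appendix.

\section{Rates for Learning LTI Systems}\label{sec:lti}

We begin with the features used in~\cite{SBR}, namely $k_t=[y_{t-T}^\top|y_{t-2T}^\top|\cdots|y_{t-LT}^\top]^\top$.

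\begin{prop}\label{prop:lti}
Fix $\mu\ge1$, $\overline y\ge2$ and $\delta\in(0,\frac12)$. Suppose that $N\ge cT(p+Lm\log(N\overline y)+\log\frac1\delta)$ for a large universal constant $c$. With probability $1-\delta$, if all outputs have norm at most $\overline y$, then
\[
\|\Ghat-\Gst\|\lesssim\frac{\Opt+\mu}{N}\sqrt{T\big(p+m+\log\tfrac1\delta+\lil\tfrac{\Opt}{\mu}\big)}.
\]
\end{prop}

Suppose that $\rho(A)\le1$, that the Jordan blocks have size at most $k$, and that the noise is bounded or subgaussian. Then one can take $\log\overline y$ of order $k\log N$ plus the logarithm of the system's scale. Proposition 2.1 of~\cite{SBR} has the resulting quantity $Lm\log(N\overline y)$ under the square root. Here it enters only the sample size condition, which the earlier bound also needs in order to fall below $\|\Gst\|$. The bounds on $\Opt$ through phase rank and strong observability in~\cite{SBR} can be inserted unchanged.

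\subsection{Competing with every stable observer}

Since a long filter no longer inflates the error, it can be made long enough to imitate any observer. Assume that $(A,C)$ is observable; passing to the observable quotient changes no output. Let the system start from rest at time $2-T$, with all earlier signals zero. For a gain $J$ with $\rho(A-JC)<1$, consider the observer started at zero and its $T$-step forecast error,
\[
\widehat x^J_{t+1}=(A-JC)\widehat x^J_t+(B-JD)u_t+Jy_t,\qquad
\varepsilon^J_t:=y_t-\Gst\ub_t-CA^{T-1}\widehat x^J_{t-T+1}.
\]
Let $E_J$ have rows $(\varepsilon_t^J)^\top$. The sequence $\varepsilon^J$ is a stable filter of the noises alone, so $\|E_J\|=O(\sqrt N)$ for bounded noise. Let $\mathsf M:=\prod_\lambda\max\{1,|\lambda|\}$, where the product runs over the eigenvalues of $A$ with multiplicity.

\begin{cor}[Observer Oracle]\label{cor:observer}
Fix the system, $J$, $T$, $\sigma>0$ and $\delta\in(0,\frac12)$. Run RP-IV with $\mu=1$, where $k_t$ stacks $(y_s,u_s)$ for $t-T-L<s\le t-T$ and $L=\lceil\log^2N\rceil$. For all sufficiently large $N$, the following holds with probability $1-\delta$. If $\|E_J\|\le\sigma\sqrt N$ and $\|w_t\|,\|z_t\|\le N$ for all $t\le N$, then
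\[
\|\Ghat-\Gst\|\lesssim\sigma\sqrt{\frac{p+m+\log(1/\delta)}{N}\sum_{j=1}^T\mathsf M^{2j}}.
\]
\end{cor}

The threshold on $N$ depends on the fixed quantities, but the constant in the bound is universal. The algorithm knows neither $n$ nor $J$. For marginally stable systems the sum equals $T$, so the system affects the bound only through the forecast error of an observer designed with full knowledge of it.

\section{Oracle Inequality for Recursive Prefiltering}\label{sec:oracle}

Fix $\delta\in(0,\frac12)$ and $\Gamma\ge0$, and put
\begin{equation}\label{eq:notation}
d:=p+m+\log\tfrac1\delta,\qquad\ell:=p+\log\tfrac T\delta,\qquad a:=e^{\Gamma/(2N)},\qquad\beta:=T\Gamma/N.
\end{equation}
Thus $T_\Gamma=\sum_{j=1}^Ta^{2j}$ and $a^T=e^{\beta/2}$. A statement holds \emph{with probability $1-\delta$ on} an event if the probability that the event occurs and the statement fails is at most $\delta$.

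When $H$ is invertible, \eqref{eq:model} and \eqref{eq:est} give
\begin{equation}\label{eq:error}
(\Ghat-\Gst)^\top=H^{-1}\,\Ub^\top W\Delta.
\end{equation}
The parameter $\Gst$ has cancelled, which is why there is no overfitting term. The next lemma shows that $W\Delta$ has the measurability of $\Delta$ and the size of the best residual in hindsight. Part (c) is an operator-norm form of a known identity for online ridge regression~\cite{AW,ZK}.

\begin{lem}\label{lem:W}
\begin{enumerate}
\item[(a)] $W$ is lower triangular, its row $t$ is $\cF_{t-T}$-measurable, and $\|W\|\le1$.
\item[(b)] Its diagonal entries $\alpha_t\in(0,1]$ satisfy $\prod_t\alpha_t=e^{-\gamma_\mu/2}$. Moreover, $\|I-W\|_\fro^2\le\gamma_\mu$.
\item[(c)] $\|W\Delta\|\le\Opt\le2\|W\Delta\|$.
\end{enumerate}
\end{lem}
\begin{proof}
Triangularity and measurability are visible in \eqref{eq:W}. The remaining claims are deterministic, so fix $K$. Let $\zeta=K\theta+\varepsilon$ with independent $\theta\sim\cN(0,\mu^{-2}I)$ and $\varepsilon\sim\cN(0,I)$. Formula \eqref{eq:W} centers and scales $\zeta_t$ by its conditional mean and standard deviation given $\zeta_1,\dots,\zeta_{t-1}$. Hence $W\zeta$ is standard normal, and
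\[
W(I+\mu^{-2}KK^\top)W^\top=I.
\]
This gives $\|W\|\le1$, $\|WK\|\le\mu$ and the product formula. Next,
\[
\|I-W\|_\fro^2\le2N-2\tr W\le-2\sum_t\log\alpha_t=\gamma_\mu.
\]
For every $\phi$ we have $\|W\Delta\|\le\|\Delta-K\phi^\top\|+\|WK\|\|\phi\|$, so $\|W\Delta\|\le\Opt$. Conversely, $\phi^\top=\mu^{-2}(WK)^\top W\Delta$ satisfies $\mu\|\phi\|\le\|W\Delta\|$ and $\Delta-K\phi^\top=W^\top W\Delta$.
\end{proof}

We also need concentration of the input covariance. Its proof, in Appendix~\ref{app:gram}, follows the frequency-domain approach of~\cite{DMR,Lee}.

\begin{lem}\label{lem:gram}
If $N\ge2T$, then $\|\Ub^\top\Ub-NI\|\lesssim\sqrt{NT\ell}+T\ell$ with probability $1-\delta$.
\end{lem}

Bounding the two factors of \eqref{eq:error} separately in operator norm would not give the sharp rate when $\beta$ is large. We use a norm that distinguishes the lags. For a matrix $X$ with $Tp$ rows, let $X_j$ consist of its first $jp$ rows, and set
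\[
\|X\|_a:=\sum_{k=0}^{T-1}\omega_k\|X_{T-k}\|,\qquad\omega_0:=a,\quad\omega_k:=a^{k+1}-a^k\ \ (k\ge1).
\]
Since $\sum_{k<j}\omega_k=a^j$, we have $\|X\|\le\|X\|_a\le a^T\|X\|$.

\begin{prop}[Correlation with Predictable Errors]\label{prop:score}
Let $R\in\R^{N\times m}$ have an $\cF_{t-T}$-measurable row $t$ for each $t$, and fix $\rho>0$. With probability $1-\delta$ on $\{\|R\|\le\rho\}$, we have $\|\Ub^\top R\|_a\lesssim\rho\sqrt{T_\Gamma d}$.
\end{prop}

\noindent\textbf{Proof Sketch:} For a fixed unit vector $v$, the first $jp$ coordinates of $\Ub^\top Rv$ form a vector martingale. Its quadratic variation has trace at most $jp\rho^2$ and norm at most $j\rho^2$. A tail bound depending on just these two numbers makes it unnecessary to cover a sphere in $\R^{Tp}$. This replaces the chaining argument of~\cite{SBR} and turns $\widetilde p$ into $p$.

\medskip
The main difficulty is to invert $H$. This matrix is not symmetric, and $W$ can depend on past inputs in an arbitrary way through the features.

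\begin{prop}[Strength of the Instruments]\label{prop:design}
There is a universal constant $c_0\ge2$ with the following property. Suppose that
\begin{equation}\label{eq:cond}
\text{\rm(A)}\quad N\ge c_0T(\ell+\Gamma)\qquad\text{or}\qquad\text{\rm(B)}\quad N\ge c_0(1+\beta)e^\beta\,T\ell\log(eT).
\end{equation}
Then with probability $1-\delta/2$ on $\{\gamma_\mu\le\Gamma\}$, the matrix $H$ is invertible and $\|H^{-1}X\|\le4\|X\|_a/N$ for all $X$.
\end{prop}

\noindent\textbf{Proof Sketch:} A predictable triangular contraction whose diagonal is close to one barely moves white noise. Under (A) this gives $H\approx NI$. Under (B) we show that $H\approx N(F\otimes I_p)$, where $F$ is the $T\times T$ Toeplitz matrix obtained by averaging the diagonals of $W$. Although $F$ is random, it is always a lower triangular contraction, and its constant diagonal is at least $1/a$. One step of the Schur algorithm then expands $F^{-1}$ in powers of a nilpotent contraction, with coefficients at most $2\omega_k$.

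\subsection{Statement of the Oracle Inequality}

\begin{thm}[RP-IV Oracle Inequality]\label{thm:main}
In the model \eqref{eq:model}, fix $\mu,\kappa>0$, $\Gamma\ge0$ and $\delta\in(0,\frac12)$, and assume \eqref{eq:cond}. With probability $1-\delta$ on $\{\gamma_\mu\le\Gamma\}$,
\[
\|\Ghat-\Gst\|\lesssim\frac{\Opt+\kappa}{N}\sqrt{T_\Gamma\Big(p+m+\log\frac1\delta+\lil\frac{\Opt}{\kappa}\Big)}.
\]
Under {\rm(A)} one has $T_\Gamma\le eT$.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:W}, Proposition~\ref{prop:score} applies to $R=W\Delta$, and $\|R\|\le\Opt$. Apply it for every $i\ge1$ with $\rho_i=2^i\kappa$ and failure probability $\delta/(4i^2)$. These probabilities sum to less than $\delta/2$. The least $i$ with $\Opt\le\rho_i$ satisfies $\rho_i\le2(\Opt+\kappa)$ and $\log i\lesssim\lil(\Opt/\kappa)$. Now use \eqref{eq:error} and Proposition~\ref{prop:design}. Finally, (A) implies $\beta\le1$.
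\end{proof}

The estimator uses neither $\kappa$ nor $\Gamma$. The iterated logarithm accounts for the randomness of $\Opt$, as it does in \eqref{eq:sbr}. If $\Opt\le\sigma\sqrt N$, the choice $\kappa=\sigma\sqrt N$ removes it and gives the bound of Theorem~\ref{thm:informal}.

\medskip
\noindent\textbf{Comparison with PF-LS:} Take $\kappa=\mu\le\sqrt N$ and $\Gamma=N/(2c_0T)$. Theorem~\ref{thm:main} then gives \eqref{eq:sbr} with $\Ovfit$ deleted, the $\Lb$ term deleted, and $\widetilde p$ replaced by $p$. Under the sample size condition of \eqref{eq:sbr}, taken with a large constant, this applies unless $T(\gamma_\mu+\log\frac1\delta)\gtrsim N$. In that remaining case $\Ovfit\gtrsim\|\Gst\|\sqrt N$. The square root in \eqref{eq:sbr} is then also $\gtrsim\sqrt N$, because $\gamma_\mu\le3\Lb\log_+(\sqrt N\|K\|/\mu^2)$. So \eqref{eq:sbr} is no better there than the error $\|\Gst\|$ of the zero estimator, while Theorem~\ref{thm:main} continues to apply whenever (B) holds.

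\section{Lower Bounds}\label{sec:lower}

Let $\mathcal P(\sigma,\Gamma)$ be the class of instances of \eqref{eq:model} in which $\Opt\le\sigma\sqrt N$ and $\gamma_\mu\le\Gamma$ almost surely.

\begin{thm}[Minimax Lower Bound]\label{thm:lower}
Let $\mu,\sigma>0$, $\Gamma\ge0$, $\delta\in(0,\frac1{16}]$ and $N\ge Td$. For every estimator $\widetilde G$ there is an instance in $\mathcal P(\sigma,\Gamma)$, with a single deterministic feature, on which with probability at least $\delta$,
\[
\|\widetilde G-\Gst\|\gtrsim\sigma\min\Big\{1,\sqrt{T_\Gamma d/N}\Big\}.
\]
\end{thm}

The case $\Gamma=0$ shows that $T$ must multiply both $m$ and $\log\frac1\delta$, as conjectured in~\cite{SBR}. The theorem also shows that an error much smaller than $\sigma$ requires $N\ge T_\Gamma d$. Our condition \eqref{eq:cond} asks for little more. Indeed, $T_\Gamma\ge T\int_0^1e^{\beta s}\,ds\ge Te^\beta/(1+\beta)$, while $e^\beta\le T_\Gamma$ and $\ell\le d\log(eT)$. Hence (B) holds whenever $N\ge c_0T_\Gamma d\log^4(eN)$. We do not determine the minimax rate in the polylogarithmic window where $N\ge T_\Gamma d$ but \eqref{eq:cond} fails.

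\medskip
\noindent\textbf{Proof Sketch:} When $\beta\le2$, the errors are autoregressive with correlation time $T$, and the signal lies in the same narrow frequency band. When $\beta>2$, the output is an explosive autoregression with root $a$. The single feature $k_t\propto a^t$ has $\gamma_\mu=\Gamma$ and removes the explosion in hindsight. A signal of size $\sqrt{d/N}$ cannot be detected in the innovations, yet over $T$ lags it is amplified by $\sqrt{T_\Gamma}$.

\medskip
A new estimator is needed to reach this rate, because the factor $\sqrt{\Lb}$ in \eqref{eq:sbr} reflects an actual bias.

\begin{prop}[Lower Bound for PF-LS]\label{prop:pfls}
Let $p=m=1$, $\mu>0$ and $N=4q\Lb$ for an integer $q\ge T$. Suppose that $\Lb\ge c$ and $N\ge cT\log(eT)$ for a large universal constant $c$. There is an instance in $\mathcal P(1,\Lb\log2)$ on which $\|\Gpf-\Gst\|\gtrsim\sqrt{T\Lb/N}$ with probability at least $\frac12$. The same holds for the joint minimizer of $\|Y-\Ub G^\top-K\phi^\top\|_\fro^2+\mu^2\|\phi\|_\fro^2$.
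\end{prop}

If $\Lb$ is a small constant multiple of $N/T$, both least squares estimators have error bounded away from zero on this instance. By Theorem~\ref{thm:main}, RP-IV has error $O(\sqrt{T/N})$ at any fixed confidence level.

\section{Related Work}\label{sec:related}

The closest work is~\cite{SBR}, from which we take the model and the benchmark $\Opt$. We know of no sharper oracle inequality, and no minimax lower bound, for that model. Other finite-sample analyses of partially observed systems include~\cite{OO,SRD} for stable systems and~\cite{TP} for systems driven by Gaussian noise alone. Lee~\cite{Lee} obtains nearly optimal $\mathcal H_2$ rates for stable systems without process noise. Bakshi, Liu, Moitra and Yau~\cite{BLMY} learn well-conditioned marginally stable systems with polynomial time and sample complexity, choosing a prefilter by a convex program. They allow heavy-tailed inputs, which we do not, but require independent centered noise and do not obtain the optimal dependence on the dimensions. Unstable systems have been treated using many trajectories~\cite{ZL} or a stabilized closed loop~\cite{AJA}. The latter paper also uses the excitation as an instrument, and states its bound in terms of the least singular value of a triangular cross-covariance. Proposition~\ref{prop:design} controls the analogous matrix here by $\gamma_\mu$ alone. Ghai et al.~\cite{Ghai} study online least squares for prediction in marginally stable systems.

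The bias in Proposition~\ref{prop:pfls} is of the kind Nickell~\cite{Nickell} found in dynamic panels, where triangular transformations are a standard way to preserve moment conditions~\cite{AB}. Mikusheva and S{\o}lvsten~\cite{MS} show that least squares can be inconsistent with many weakly exogenous regressors. Their correction has the same algebraic form as \eqref{eq:est}, with a different transformation, and is analyzed asymptotically under linear feedback of finite duration. Lin et al.~\cite{Lin} avoid dependence on the nuisance dimension when the nuisance covariates are i.i.d. Sequential covariate adjustment is also used in randomized experiments~\cite{LZ}.

Our proofs use the method of mixtures as in~\cite{APS}. Lemma~\ref{lem:move} is related to the analysis of recursive least squares by Lai and Wei~\cite{LW}, and Lemma~\ref{lem:schur} adapts the classical subordination argument for Taylor coefficients~\cite{Rog}.

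\appendix
\part*{Preface}

Part~I proves the lower bounds. Part~II proves Lemma~\ref{lem:gram} and Propositions~\ref{prop:score} and~\ref{prop:design}, and does not use Part~I. Part~III treats LTI systems.

\medskip
\noindent\textbf{Notation.} We keep \eqref{eq:notation} and write $\Ub=[U_0|\cdots|U_{T-1}]$, where $U_j\in\R^{N\times p}$ has rows $u_{t-j}^\top$. The letter $\tau$ denotes a tail parameter. We use three standard facts~\cite{Ver}.
\begin{enumerate}
\item[(F1)] The unit sphere of $\R^q$ has a $\frac12$-net of size at most $5^q$ and a $\frac14$-net of size at most $9^q$. One has $\|M\|\le2\max\|Mv\|$ over a $\frac12$-net, and $\|M\|\le2\max|v^\top Mw|$ over a pair of $\frac14$-nets.
\item[(F2)] (Hanson--Wright.) For fixed $M$ and standard normal $\zeta$, with probability $1-2e^{-\tau}$, $|\zeta^\top M\zeta-\tr M|\lesssim\|M\|_\fro\sqrt\tau+\|M\|\tau$.
\item[(F3)] (Chevet's inequality and Gaussian concentration.) For fixed $M$ and a standard normal matrix $E$ with $q$ columns, with probability $1-e^{-\tau}$, $\|ME\|\lesssim\|M\|_\fro+\|M\|\sqrt{q+\tau}$.
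\end{enumerate}

\part{Proof of the Lower Bounds}

\section{Proof of Theorem~\ref{thm:lower}}

The class $\mathcal P(\sigma,\Gamma)$ grows with $\Gamma$, and $T_\Gamma$ is continuous and increasing with $T_0=T$. By decreasing $\Gamma$ until $T_\Gamma d=N$ if necessary, we may assume $N\ge T_\Gamma d$.

\medskip
\noindent\textbf{Step 1: The filters.} Choose parameters and features as follows:
\[
\begin{array}{llll}
\text{Case I } (a^T\le e):& r=e^{-1/T},&\lambda=r,&k_t=0;\\[2pt]
\text{Case II } (a^T>e):& r=1/a,&\lambda=a,&k_t=\mu\sqrt{a^2-1}\,a^{t-1}.
\end{array}
\]
Then $\gamma_\mu=0$ in Case I, and $\gamma_\mu=\log a^{2N}=\Gamma$ in Case II. Define the power series
\[
h(z):=\frac{\sqrt{1-r^2}}{1-rz},\qquad\psi(z):=\frac{\sqrt{|1-\lambda^2|}}{1-\lambda z},\qquad\psi(z)h(z)=\sum_{j\ge0}g_jz^j,
\]
and let $\overline g^2:=\sum_{j<T}g_j^2$. We claim that
\begin{equation}\label{eq:g}
T_\Gamma\lesssim\overline g^2\lesssim T_\Gamma,\qquad\max_{|z|=1}|h(z)|^2=\frac{1+r}{1-r}\le4T_\Gamma.
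\end{equation}
In Case I, $T\le T_\Gamma\le e^2T$ and $g_j=(1-r^2)(j+1)r^j$. The claim follows from $\frac1{2T}\le1-r\le1-r^2\le\frac2T$ and $r^j\in[1/e,1]$ for $j<T$.

In Case II, $g_{j-1}=a^j-a^{-j}$. This is at most $a^j$, and it is at least $(1-1/e)a^j$ for $j\ge T/2$. These indices carry at least half of $T_\Gamma$, which proves the first claim. Since $T_\Gamma=a^2(a^{2T}-1)/(a^2-1)$ and $a^{2T}>e^2$, we also have
\begin{equation}\label{eq:caseII}
\frac{a+1}{a-1}\le\frac{4a^2}{a^2-1}\le T_\Gamma,\qquad\frac{a^{2T}}{a^2-1}\le2T_\Gamma.
\end{equation}

\noindent\textbf{Step 2: The instances.} Index rows by the times $2-T,\dots,N$, of which there are at most $2N$. Let $S$ be the lower shift matrix on these indices, and let $U$ have rows $u_t^\top$. Let $E$ be an independent standard normal matrix with $m$ columns, and let $\cF_t$ be generated by $E$ and $(u_s)_{s\le t}$. Put $\epsilon^2:=d/(12N)$. For $\Theta=vw^\top\in\R^{m\times p}$ with $\|v\|\le\epsilon$ and $\|w\|=1$, set
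\[
Z:=E+h(S)U\Theta^\top,
\]
and let $y_t^\top$ be row $t$ of $\psi(S)Z$. Then \eqref{eq:model} holds with $\Gst=G_\Theta:=[g_0\Theta|\cdots|g_{T-1}\Theta]$, because the remainder involves only $E$ and the inputs up to time $t-T$. Note that $\|G_\Theta-G_{\Theta'}\|=\overline g\,\|\Theta-\Theta'\|$.

\medskip
\noindent\textbf{Step 3: The oracle error.} Write $Z_s^\top$ for row $s$ of $Z$. In Case I take $\phi=0$. In Case II take $\phi=\mu^{-1}\sum_sa^{1-s}Z_s$, so that
\[
y_t-\phi k_t=-\sqrt{a^2-1}\sum_{t<s\le N}a^{t-s}Z_s.
\]
In both cases, stacking $Y-K\phi^\top$ above $\mu\phi^\top$ gives $MZ$ for a deterministic matrix $M$. Its first $N$ rows each have norm at most one. Together they have squared operator norm at most $(1+r)/(1-r)$, by the $\ell_1$ bound for convolutions. The last row vanishes in Case I, and has squared norm at most $a^{2T}/(a^2-1)$ in Case II. By \eqref{eq:g} and \eqref{eq:caseII},
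\[
\|M\|_\fro^2\le3N,\qquad\|M\|^2\le6T_\Gamma,\qquad\epsilon\|h(S)\|\le1,\qquad\epsilon\overline g\lesssim1.
\]
Also $\Ub G_\Theta^\top=M'Uwv^\top$ for a deterministic $M'$ with $\|M'\|_\fro=\overline g\sqrt N$ and $\|M'\|\le\overline g\sqrt T$.

Apply (F3) with $\tau=\log(3/\delta)\lesssim d$ to $ME$, $Mh(S)Uw$ and $M'Uw$. Since $T_\Gamma d\le N$, there is a universal $c_1$ such that, with probability $1-\delta$,
\begin{equation}\label{eq:optlb}
\Opt\le2\|MZ\|+\|\Ub G_\Theta^\top\|\le2\|ME\|+2\epsilon\|Mh(S)Uw\|+\epsilon\|M'Uw\|\le c_1\sqrt N.
\end{equation}

\noindent\textbf{Step 4: Testing.} The data are a fixed function of $(U,Z)$, whose law we denote by $P_\Theta$. The rows of $h(S)$ have norm at most one, so
\[
\mathrm{KL}(P_\Theta\,\|\,P_0)=\tfrac12\|h(S)\|_\fro^2\|\Theta\|_\fro^2\le N\epsilon^2=d/12.
\]
We use the two standard testing bounds~\cite[Chapter 2]{Tsy}.

Suppose first that $\log\frac1\delta\ge d/3$, and take $\Theta\in\{0,\epsilon e_1e_1^\top\}$. Under one of these two hypotheses, any test errs with probability at least $\frac14e^{-d/12}\ge\frac14\delta^{1/4}\ge2\delta$.

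Otherwise $q:=\max\{p,m\}>d/3>\log16$, so $q\ge3$. By comparing volumes, the ball of radius $\epsilon$ in $\R^q$ contains $2^q$ points at mutual distance at least $\epsilon/2$. Use them as the only nonzero row or column of $\Theta$. By Fano's inequality, any test errs under some hypothesis with probability at least
\[
1-\frac{q/4+\log2}{q\log2}\ge\frac18\ge2\delta.
\]
In both cases, every estimator has error at least $\overline g\epsilon/4\gtrsim\sqrt{T_\Gamma d/N}$ with probability at least $2\delta$ for some $\Theta$.

\medskip
\noindent\textbf{Step 5: Membership in the class.} Multiply $y_t$, $\bd_t$ and $G_\Theta$ by $\sigma/(2c_1)$. This scales both $\Opt$ and the lower bound by the same factor. Let $R=W\Delta$. Form $R'$ by setting row $t$ to zero whenever the first $t$ rows of $R$ have operator norm above $\sigma\sqrt N/2$. Replace $\Delta$ by $W^{-1}R'$.

As $W$ is deterministic and lower triangular, the new errors satisfy \eqref{eq:model}. By Lemma~\ref{lem:W}(c), the new instance has $\Opt\le2\|R'\|\le\sigma\sqrt N$ surely. By the same lemma and \eqref{eq:optlb}, $R'=R$ with probability $1-\delta$. The lower bound therefore persists with probability at least $\delta$. \qed

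\section{Proof of Proposition~\ref{prop:pfls}}

Split $[N]$ into consecutive blocks $I_1,\dots,I_{\Lb}$ of length $4q$, and set $k_t=\mu(4q)^{-1/2}e_b$ for $t\in I_b$. Then $K^\top K=\mu^2I$ and $\gamma_\mu=\Lb\log2$. The ridge hat matrix is $P/2$, where $P$ averages within blocks.

Let $S_b$ be the sum of the first $q$ inputs in $I_b$. Set $\Gst=0$, and let $\bd_t$ equal $0$ on the first half of $I_b$ and $\sign(S_b)$ on the second half. Since $q\ge T$, \eqref{eq:model} holds, and $\Opt\le\|\Delta\|\le\sqrt N$. With $X:=\Ub^\top(I-P/2)\Delta$, the transposes of the two estimators are
\[
(\Ub^\top\Ub)^{-1}X\qquad\text{and}\qquad\big(\Ub^\top(I-P/2)\Ub\big)^{-1}X.
\]
Both have norm at least $\|X\|/\|\Ub\|^2$.

For each $j$, the martingale sum $U_j^\top\Delta$ has mean zero and variance $N/2$. On the other hand,
\[
U_j^\top P\Delta=\frac12\sum_{b}\sign(S_b)\sum_{t\in I_b}u_{t-j}.
\]
The shifted blocks $I_b-j$ are disjoint, and $I_b-j$ contains the first $q$ times of $I_b$. The terms indexed by $b$ are therefore independent, with mean $\Exp|S_b|=\sqrt{2q/\pi}$ and second moment $4q$.

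Hence each coordinate of $X$ has mean $-\sqrt{N\Lb/(32\pi)}$ and standard deviation at most $\sqrt{N/2}+\sqrt N/4\le\sqrt N$. By Markov's inequality, with probability $\frac34$,
\[
\|X\|\ge\sqrt{TN}\Big(\sqrt{\Lb/(32\pi)}-2\Big).
\]
By Lemma~\ref{lem:gram}, $\|\Ub\|^2\le2N$ with probability $\frac34$. The claim follows. \qed

\part{General Bound for Recursive Prefiltering}

\section{Semi-Parametric Martingale Bounds}

\begin{lem}\label{lem:mart}
Let $(\zeta_s)$ be a finite adapted sequence of vectors, each standard normal given the past, and let $(Q_s)$ be predictable matrices. Put $M=\sum_sQ_s\zeta_s$ and $\Sigma=\sum_sQ_sQ_s^\top$. For fixed $\nu>0$, with probability $1-e^{-\tau}$ on $\{\|\Sigma\|\le\nu^2\}$,
\[
\|M\|^2\le2\tr\Sigma+4\nu^2\tau.
\]
\end{lem}
\begin{proof}
For each $\theta$, the variable $\exp(\theta^\top M-\frac12\theta^\top\Sigma\theta)$ has mean one. Integrate over $\theta\sim\cN(0,\nu^{-2}I)$ and use Markov's inequality. With probability $1-e^{-\tau}$,
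\[
M^\top(\Sigma+\nu^2I)^{-1}M\le\log\det(I+\nu^{-2}\Sigma)+2\tau\le\nu^{-2}\tr\Sigma+2\tau.
\]
When $\|\Sigma\|\le\nu^2$, the left side is at least $\|M\|^2/(2\nu^2)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:score}}

Let $X=\Ub^\top R$. Fix $j\in[T]$ and a unit vector $v\in\R^m$. Let $r=Rv$, extended by zero outside $[N]$. Then
\[
X_jv=\sum_sQ_su_s,\qquad Q_s:=(r_s,\dots,r_{s+j-1})^\top\otimes I_p.
\]
The matrix $Q_s$ is $\cF_{s-1}$-measurable, since $s+j-1-T\le s-1$. Moreover, $\Sigma=\Sigma_0\otimes I_p$ with $\tr\Sigma_0=j\|r\|^2$. On $\{\|R\|\le\rho\}$ we thus have $\|\Sigma\|\le j\rho^2$ and $\tr\Sigma\le jp\rho^2$. By Lemma~\ref{lem:mart} and (F1), with probability $1-e^{-\tau}$ on this event,
\[
\|X_j\|^2\le4j\rho^2\big(2p+4\tau+4m\log5\big)\le26j\rho^2(p+m+\tau).
\]

To combine these bounds without a union over $j$, define
\[
Z_j:=\mathbf 1\{\|R\|\le\rho\}\Big(\frac{\|X_j\|^2}{26j\rho^2}-p-m\Big)_+.
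\]
Then $\Pr[Z_j>\tau]\le e^{-\tau}$ for all $\tau\ge0$, so $\Exp e^{Z_j/2}\le2$. Let $\overline Z$ be the average of the $Z_{T-k}$ with deterministic weights proportional to $\omega_k(T-k)$. Convexity gives $\Exp e^{\overline Z/2}\le2$, so $\overline Z\le2\log(2/\delta)$ with probability $1-\delta$.

We have $\sum_k\omega_k=a^T$ and $\sum_k\omega_k(T-k)=\sum_{j=1}^Ta^j$. By Cauchy--Schwarz, on $\{\|R\|\le\rho\}$,
\[
\|X\|_a^2\le a^T\sum_k\omega_k\|X_{T-k}\|^2\le26\rho^2(p+m+\overline Z)\sum_{j=1}^Ta^{T+j}.
\]
The last sum is at most $\sum_{i=1}^{2T}a^i\le2T_\Gamma$. \qed

\section{Analysis of the Matrix $H$}

\subsection{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

Consider a real block Toeplitz matrix with blocks $B_k$, $|k|<T$, each of size at most $p\times p$. Its norm is at most $\sup_\theta\|\sum_kB_ke^{\iu k\theta}\|$. By Bernstein's inequality for trigonometric polynomials, this supremum is at most twice the maximum over $7T$ equally spaced angles. Separate real and imaginary parts and use (F1). The norm is then at most $8$ times the largest of at most $14T\cdot81^p$ quantities
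\begin{equation}\label{eq:forms}
\Big|\sum_kc_k\,v^\top B_kw\Big|,
\end{equation}
where the unit vectors $v,w$ and the coefficients $c_k\in[-1,1]$ are deterministic.

Let $\Ub_\circ$ be obtained from $\Ub$ by reducing all time indices modulo $N$ into $[N]$. Then $\Ub_\circ^\top\Ub_\circ-NI$ is block Toeplitz, with $B_k=\sum_su_su_{s+k}^\top-N\mathbf 1\{k=0\}I$ and indices taken modulo $N$. Each expression \eqref{eq:forms} is a centered Gaussian quadratic form with matrix $(\sum_kc_kP^k)\otimes vw^\top$, where $P$ is the cyclic shift. This matrix has norm at most $2T$ and squared Frobenius norm at most $2TN$. By (F2), $\|\Ub_\circ^\top\Ub_\circ-NI\|\lesssim\sqrt{NT\ell}+T\ell$ with probability $1-\delta/2$.

The matrices $\Ub$ and $\Ub_\circ$ differ only in their first $T-1$ rows. In either matrix, these rows form a block Toeplitz matrix generated by independent standard normal blocks of size $1\times p$. The corresponding sums in \eqref{eq:forms} are centered Gaussians of variance at most $2T$. Both submatrices therefore have squared norm $\lesssim T\ell$ with probability $1-\delta/2$. This bounds the difference of the two Gram matrices. \qed

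\subsection{The effect of the prefilter on the inputs}

Put $V:=I-W$. By Lemma~\ref{lem:W}, $\|V\|\le2$ and $\|V\|_\fro^2\le\gamma_\mu$.

\begin{lem}\label{lem:move}
Fix $0\le j<T$ and a unit vector $w$, and let $\eta=U_jw$. With probability $1-2e^{-\tau}$, we have $\|V\eta\|^2\le12\gamma_\mu+40\tau$.
\end{lem}
\begin{proof}
Write $(W\eta)_t=\alpha_t\eta_t+b_t$, where $b_t=\sum_{s<t}W_{ts}\eta_s$. Both $\alpha_t$ and $b_t$ are $\cF_{t-j-1}$-measurable, and $\eta_t$ is standard normal given $\cF_{t-j-1}$. Let $Q:=\sum_t(1-\alpha_t^2)\eta_t^2$. Expanding $\|W\eta\|^2\le\|\eta\|^2$ gives
\[
\|b\|^2\le Q-2\sum_t\alpha_tb_t\eta_t.
\]
The variable $\exp(-\frac12\sum_t\alpha_tb_t\eta_t-\frac18\sum_t\alpha_t^2b_t^2)$ has mean one. So with probability $1-e^{-\tau}$ we have $-2\sum_t\alpha_tb_t\eta_t\le\frac12\|b\|^2+4\tau$, and hence $\|b\|^2\le2Q+8\tau$.

For $x\in[0,1]$ and standard normal $\zeta$, $\Exp e^{x\zeta^2/4}=(1-x/2)^{-1/2}\le e^{x/2}$. Thus $\exp(Q/4-\frac12\sum_t(1-\alpha_t^2))$ has mean at most one. Also $\sum_t(1-\alpha_t^2)\le-\sum_t\log\alpha_t^2=\gamma_\mu$. So $Q\le2\gamma_\mu+4\tau$ with probability $1-e^{-\tau}$.

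Finally, $(V\eta)_t=(1-\alpha_t)\eta_t-b_t$ and $(1-\alpha_t)^2\le1-\alpha_t^2$. Therefore $\|V\eta\|^2\le2Q+2\|b\|^2\le6Q+16\tau$.
\end{proof}

The next lemma identifies the blocks of $\Ub^\top V\Ub$. Entries with an index outside $[N]$ are read as zero.

\begin{lem}\label{lem:fluct}
Fix $0\le i,j<T$, unit vectors $v,w\in\R^p$ and $\tau\ge1$, and put $q=i-j$. With probability $1-8e^{-\tau}$ on $\{\gamma_\mu\le\Gamma\}$,
\[
\Big|v^\top U_i^\top VU_jw-v^\top w\sum_tV_{t,t-q}\Big|\lesssim\sqrt{\Gamma\tau}+\tau\log(eT).
\]
\end{lem}
\begin{proof}
Let $\xi=U_iv$ and $\eta=U_jw$, so that $\xi_t$ is revealed at time $t-i$ and $\eta_s$ at time $s-j$. Split $V=V^<+V^=+V^>$ by keeping the entries $V_{ts}$ with $t-s<q$, $t-s=q$ and $t-s>q$, respectively. The quantity to be bounded is
\begin{equation}\label{eq:three}
\sum_t\xi_t(V^>\eta)_t+\sum_s\eta_s\big((V^<)^\top\xi\big)_s+\sum_tV_{t,t-q}\big(\xi_t\eta_{t-q}-v^\top w\big).
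\end{equation}

\noindent\textbf{Step 1: Measurability.} Row $t$ of $V$ is $\cF_{t-i-1}$-measurable, since $i<T$. Column $s$ of $V^<+V^=$ involves only rows $t\le s+q$. It is therefore $\cF_{s-j-1}$-measurable, since $s+q-T\le s-j-1$. In addition, $(V^>\eta)_t$ involves only those $\eta_s$ with $s-j<t-i$, and $((V^<)^\top\xi)_s$ involves only those $\xi_t$ with $t-i<s-j$. So each of the three sums in \eqref{eq:three} is a martingale with predictable coefficients.

\medskip
\noindent\textbf{Step 2: Size of the coefficients.} Both $V^<$ and $V^<+V^=$ have squared Frobenius norm at most $\gamma_\mu$, and $\|V^=\|\le2$. If $q\le0$, then $V^<=0$. Otherwise, with $D_\theta=\mathrm{diag}(e^{\iu t\theta})_{t\in[N]}$,
\[
V^<=\frac1{2\pi}\int_0^{2\pi}D_\theta VD_\theta^*\sum_{k=0}^{q-1}e^{-\iu k\theta}\,d\theta.
\]
The $L^1$ bound for the Dirichlet kernel gives $\|V^<\|\lesssim\log(eT)$.

By Step 1, $(V^<+V^=)\eta$ is a sum of predictable columns multiplied by the $\eta_s$. Likewise, $(V^<)^\top\xi$ is a sum of predictable rows multiplied by the $\xi_t$. In each case the quadratic variation has trace at most $\gamma_\mu$ and norm $\lesssim\log^2(eT)$. Put $\nu^2:=\Gamma+\tau\log^2(eT)$. Lemma~\ref{lem:mart} bounds both vectors, and Lemma~\ref{lem:move} bounds $V\eta$. Since $V^>\eta=V\eta-(V^<+V^=)\eta$, with probability $1-4e^{-\tau}$ on $\{\gamma_\mu\le\Gamma\}$,
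\[
\|V^>\eta\|\lesssim\nu,\qquad\|(V^<)^\top\xi\|\lesssim\nu.
\]

\noindent\textbf{Step 3: The three sums.} By the scalar case of Lemma~\ref{lem:mart}, the first two sums in \eqref{eq:three} are $\lesssim\nu\sqrt\tau$ in absolute value, outside a further probability $2e^{-\tau}$.

In the third sum, $\xi_t\eta_{t-q}=(v^\top u_{t-i})(w^\top u_{t-i})$ is a product of two standard normals and has mean $v^\top w$. After centering, its conditional moment generating function is at most $e^{c\theta^2}$ for $|\theta|\le1/c$, with $c$ universal. The coefficients are bounded by $2$, and their squares sum to at most $\gamma_\mu$. For fixed $0<\theta\le1/(2c)$, the exponential supermartingale bounds the absolute value of the sum by $c\theta\gamma_\mu+\tau/\theta$, with probability $1-2e^{-\tau}$. Choosing $\theta$ to minimize $c\theta\Gamma+\tau/\theta$ gives a bound $\lesssim\sqrt{\Gamma\tau}+\tau$.
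\end{proof}

\subsection{Inverting a triangular contraction}

\begin{lem}\label{lem:schur}
Let $F\in\R^{T\times T}$ be lower triangular, with $\|F\|\le1$ and all diagonal entries equal to $f_0\ge1/a$. Then $\|(F^{-1}\otimes I_p)X\|\le2\|X\|_a$ for all $X$. In particular, $\|F^{-1}\|\le2a^T$.
\end{lem}
\begin{proof}
If $f_0=1$, then $F=I$ and the claim is clear. Otherwise $f_0<1$, and $\Omega:=(f_0I-F)(I-f_0F)^{-1}$ is strictly lower triangular. It is a contraction, because for all $v$
\[
\|(I-f_0F)v\|^2-\|(f_0I-F)v\|^2=(1-f_0^2)\big(\|v\|^2-\|Fv\|^2\big)\ge0.
\]
Solving for $F$ gives $F=(I-f_0\Omega)^{-1}(f_0I-\Omega)$. With $b:=1/f_0\in(1,a]$, and using $\Omega^T=0$,
\[
F^{-1}=(I-b\Omega)^{-1}(bI-\Omega)=bI+\sum_{k=1}^{T-1}(b^{k+1}-b^{k-1})\,\Omega^k.
\]
The last $k$ columns of $\Omega^k$ vanish, so $\|(\Omega^k\otimes I_p)X\|\le\|X_{T-k}\|$. It remains to note that $b\le\omega_0$ and $b^{k+1}-b^{k-1}\le2b^k(b-1)\le2\omega_k$.
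\end{proof}

\subsection{Proof of Proposition~\ref{prop:design}}

Either condition implies $N\ge c_0T\ell$. By Lemma~\ref{lem:gram}, with probability $1-\delta/4$,
\begin{equation}\label{eq:gram}
\|\Ub^\top\Ub-NI\|\lesssim\sqrt{NT\ell},\qquad\|\Ub\|\lesssim\sqrt N.
\end{equation}

\noindent\textbf{Condition (A).} Apply Lemma~\ref{lem:move} to every $j$ and every $w$ in a $\frac12$-net, with $\tau$ a large multiple of $\ell$. With probability $1-\delta/4$ on $\{\gamma_\mu\le\Gamma\}$,
\[
\|V\Ub\|^2\le\sum_j\|VU_j\|^2\lesssim T(\Gamma+\ell).
\]
Since $H=\Ub^\top\Ub-\Ub^\top V\Ub$, we get $\|H-NI\|\lesssim\sqrt{NT(\Gamma+\ell)}$. For large $c_0$ this is at most $N/2$, and so $\|H^{-1}X\|\le2\|X\|/N\le2\|X\|_a/N$.

\medskip
\noindent\textbf{Condition (B).} Let $f_k:=N^{-1}\sum_tW_{t,t-k}$, which vanishes for $k<0$, and let $F:=(f_{i-j})_{0\le i,j<T}$. The symbol of this Toeplitz matrix satisfies
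\[
\Big|\sum_kf_ke^{\iu k\theta}\Big|=\frac1N\Big|\sum_{t,s}W_{ts}e^{\iu(t-s)\theta}\Big|\le\|W\|\le1,
\]
so $\|F\|\le1$. By the arithmetic--geometric mean inequality and Lemma~\ref{lem:W}(b), $f_0\ge e^{-\gamma_\mu/(2N)}$. Hence Lemma~\ref{lem:schur} applies on $\{\gamma_\mu\le\Gamma\}$.

Block $(i,j)$ of $H-N(F\otimes I_p)$ equals block $(i,j)$ of $\Ub^\top\Ub-NI$ minus
\[
U_i^\top VU_j-\Big(\sum_tV_{t,t-(i-j)}\Big)I_p.
\]
Bound these last blocks by Lemma~\ref{lem:fluct}, applied to all $(i,j)$ and all $v,w$ in $\frac14$-nets, with $\tau$ a large multiple of $\ell$. This costs probability $\delta/4$. A $T\times T$ block matrix has norm at most $T$ times the largest norm of a block. Using \eqref{eq:gram} and $T^2\Gamma=\beta NT$, we obtain
\[
\|H-N(F\otimes I_p)\|\lesssim\sqrt{(1+\beta)NT\ell}+T\ell\log(eT).
\]
Under (B) with large $c_0$, the left side is therefore at most $Ne^{-\beta/2}/4=N/(4a^T)$. Since $\|F^{-1}\|\le2a^T$, the matrix $\widetilde H:=N^{-1}(F^{-1}\otimes I_p)H$ satisfies $\|\widetilde H-I\|\le\frac12$. Thus $H$ is invertible, and by Lemma~\ref{lem:schur},
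\[
\|H^{-1}X\|=N^{-1}\big\|\widetilde H^{-1}(F^{-1}\otimes I_p)X\big\|\le4\|X\|_a/N.
\]
This completes the proof. \qed

\part{Recursive Prefiltering for Linear Dynamical Systems}

\section{Proofs for Section~\ref{sec:lti}}

\subsection{Proof of Proposition~\ref{prop:lti}}
The sample size condition implies $L,T\le N$. If all outputs have norm at most $\overline y$, then $\|K\|^2\le NL\overline y^2\le(N\overline y)^2$. Hence $\gamma_\mu\le\Gamma:=3Lm\log(N\overline y)$. Condition (A) holds for this $\Gamma$, and Theorem~\ref{thm:main} with $\kappa=\mu$ gives the claim. \qed

\subsection{Proof of Corollary~\ref{cor:observer}}
In this proof, $O(\cdot)$ may depend on the system, $J$ and $T$. For large $N$, all inputs have norm at most $N$ with probability $1-\delta/2$. We work on this event and under the two hypotheses of the corollary.

\medskip
\noindent\textbf{Step 1: Bounding $\Opt$.} The observer error $e^J_t:=x_t-\widehat x^J_t$ satisfies
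\[
e^J_{t+1}=(A-JC)e^J_t+B_ww_t-JD_zz_t,
\]
so $\|e^J_t\|=O(N)$. By observability there is a gain $J_0$ with $(A-J_0C)^n=0$. Then $\|e_t^{J_0}\|=O(N)$ as well, and $\widehat x_s^{J_0}$ is a fixed linear function of the inputs and outputs at times $s-n,\dots,s-1$. Put $\Phi=A-JC$ and $q=L-n$, and define
\[
\widetilde x_s:=\Phi^q\widehat x^{J_0}_{s-q}+\sum_{i=1}^q\Phi^{i-1}\big((B-JD)u_{s-i}+Jy_{s-i}\big)=\widehat x^J_s+\Phi^q\big(e^J_{s-q}-e^{J_0}_{s-q}\big).
\]
The first expression shows that $CA^{T-1}\widetilde x_{t-T+1}=\phi k_t$ for a matrix $\phi$ with $\|\phi\|=O(1)$. The second shows that $\|\bd_t-\phi k_t-\varepsilon_t^J\|=O(N\|\Phi^q\|)$, which decays faster than any power of $N$. Hence $\Opt\le\sigma\sqrt N+O(1)\le2\sigma\sqrt N$ for large $N$.

\medskip
\noindent\textbf{Step 2: Bounding $\gamma_\mu$.} Write $k_t=\mathcal Ox_{t-T-L+1}+k_t'$, where $k_t'$ is the contribution of the inputs and noises inside the window. Both $\|\mathcal O\|$ and $\|k_t'\|$ are at most $e^{O(L)}$.

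Let $\Pi_\lambda$ be the spectral projection of $A$ for an eigenvalue $\lambda$ of algebraic multiplicity $n_\lambda$. The Jordan form gives $\|\Pi_\lambda x_t\|\le N^{O(1)}\max\{1,|\lambda|\}^N$ for $t\le N$. Accordingly $K=K'+\sum_\lambda K_\lambda$. Here $K'$ has rank at most $L(m+p)$ and norm at most $e^{O(L)}$, while $K_\lambda$ has rank at most $n_\lambda$ and norm at most $e^{O(L)}\max\{1,|\lambda|\}^N$.

By Cauchy--Schwarz, $KK^*\preceq(n+1)\big(K'K'^*+\sum_\lambda K_\lambda K_\lambda^*\big)$. The function $\log\det(I+\cdot)$ is monotone and subadditive on positive semidefinite matrices. Therefore
\[
\gamma_\mu\le2N\log\mathsf M+O(L^2).
\]

\noindent\textbf{Step 3: Conclusion.} For large $N$ we have $\gamma_\mu\le\Gamma:=2N\log\mathsf M+N/T$. The quantity $\beta=2T\log\mathsf M+1$ does not depend on $N$, so (B) eventually holds. Moreover, $T_\Gamma\le e\sum_{j=1}^T\mathsf M^{2j}$. Apply Theorem~\ref{thm:main} with $\kappa=2\sigma\sqrt N$ and failure probability $\delta/2$. \qed

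\end{document}
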